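\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}[1][Proof]{\noindent{\it #1.}\ }{\hfill$\Box$\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf Simultaneous Bilinear Controllability of Reparable Systems with Unknown Failure Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider reparable systems with a finite maximal repair time whose failure rate $\lambda$ is only known to lie in a set $\Lambda$. We seek one nonnegative repair rate that brings the system, for every $\lambda\in\Lambda$ and every initial distribution, exactly to the steady state of a given continuous repair rate. For the two-state system we prove that this is possible if and only if $\sum_{\lambda\in\Lambda}(1+\lambda)^{-1}<\infty$. Here the rates may blow up, away from the maximal repair time, at most like the inverse distance to finitely many instants. For $\Lambda$ in a fixed compact interval of positive rates, the least time needed for a given accuracy is, up to constants, the least degree of a polynomial approximating the steady availability on $\Lambda$ to that accuracy. In particular, $N$ failure rates require a time of order $N$. With $M$ failure modes every finite set is controllable, and a grid of $N=n^M$ failure rate vectors in a fixed compact box requires a time of order $N^{1/M}$, up to a logarithmic factor.
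\end{abstract}

\section{Introduction}
A reparable system alternates between operation and repair, and its availability is the probability that it is operating. When repair times have a general distribution, the law of the system obeys transport equations coupled to an integro-differential equation \cite{Chung}. For fixed rates, well-posedness and exponential convergence to the steady state are well understood \cite{HXYZ,XYZ}.

Adu and Hu \cite{AH1,AH2} asked whether the repair rate can bring the system to a desired steady state in finite time. Adapting a method of \cite{EKKB}, they designed feedback laws for two-state and three-state systems. Two issues stand between such laws and a maintenance policy. The first is the sign. A nonnegative repair rate cannot make the availability fall faster than failures do, so the arbitrarily short control times of \cite{AH1} require negative rates. The second is information. The feedback uses a probability density, which cannot be observed on a device and has to be computed from the initial distribution and the exact failure rate. In practice failure rates are uncertain, and one repair shop serves devices of several grades under one rule.

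This work determines when a single nonnegative repair rate can serve a whole set of failure rates, and how long it needs. The obstruction is the following. At time $T$ the availability is an entire function of the failure rate, of exponential type at most $T$, whereas the desired availability has a pole. Our main task is to construct rates that respect the sign and the maximal repair time and still match the lower bounds that result.

The problem belongs to ensemble control \cite{LK}. Holomorphic dependence on a parameter was used in \cite{BCR} to rule out exact control of a continuum of Bloch equations. Simultaneous exact controllability of finitely many identical bilinear Schr\"odinger equations was proved in \cite{MN}, without a bound on the time. Polynomial approximation and disjointness of spectra are standard tools for linear ensembles \cite{LQ,SH}, and the length of a composite quantum pulse is tied to a polynomial degree in \cite{LYC}. M\"untz conditions are familiar from the moment method for parabolic equations \cite{FR}. We know of no earlier controllability result for reparable systems in which one control handles different values of the failure rates.

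We use the model of \cite{Chung} with $M$ failure modes and time-dependent repair rates:
\begin{align}
&\frac{dp_0(t)}{dt}=-\ell p_0(t)+\sum_{j=1}^M\int_0^L\mu_j(x,t)p_j(x,t)\,dx,\label{sys1}\\
&\frac{\partial p_j}{\partial t}+\frac{\partial p_j}{\partial x}=-\mu_j(x,t)p_j,\qquad p_j(0,t)=\lambda_jp_0(t).\label{sys2}
\end{align}
Here
\begin{enumerate}
\item $p_0(t)$ is the availability;
\item $p_j(x,t)$ is the density of being under repair in mode $j$ with elapsed repair time, or \emph{age}, $x\in(0,L)$, where $L<\infty$;
\item $\lambda=(\lambda_1,\dots,\lambda_M)\in(0,\infty)^M$ lists the failure rates, and $\ell=\sum_j\lambda_j$;
\item $\mu=(\mu_1,\dots,\mu_M)$ is the control.
\end{enumerate}
The state $P=(p_0,\dots,p_M)$ lies in $X=\mathbb R\times L^1(0,L)^M$, with the norm $|p_0|+\sum_j\|p_j\|_{L^1}$. A \emph{distribution} is a nonnegative element of norm one. The case $M=1$ is the two-state system of \cite{AH1}, and in that case we drop the index $j$ from the rates.

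\subsection{Admissible Rates and Well-posedness}
Let $\mu_j\ge0$ be measurable. A repair begun at time $s>-L$, and running at time $s^+=\max(s,0)$, is still running at time $t\ge s^+$ with probability
\[
\Sigma_j(s,t)=\exp\Big(-\int_{s^+}^t\mu_j(r-s,r)\,dr\Big)\ \text{ if }t\le s+L,\qquad \Sigma_j(s,t)=0\ \text{ if }t>s+L.
\]
We call $\mu$ \emph{admissible} if each $\Sigma_j(s,\cdot)$ is continuous for almost every $s$. It is then absolutely continuous, so every repair ends before age $L$, at a time with density $f_j(s,\cdot)=-\partial_t\Sigma_j(s,\cdot)$. Conversely, such densities define an admissible rate by $\mu_j(t-s,t)=f_j(s,t)/\Sigma_j(s,t)$ wherever $\Sigma_j>0$.

We call an admissible rate \emph{regular} on $[0,T]$ if for each $l<L$ there are a nonempty finite set $E$ and a constant $C$ with
\begin{equation}\label{regular}
\mu_j(x,t)\le \frac{C}{\dist(t,E)},\qquad x\le l,\quad t\le T.
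\end{equation}
This class contains the admissible rates bounded on each $[0,l]\times[0,T]$. It also allows a group of repairs to have a common deadline.

For an admissible rate the solution is given by characteristics. We have $p_j(x,t)=\lambda_jp_0(t-x)\Sigma_j(t-x,t)$ for $x<t$ and $p_j(x,t)=p_j(x-t,0)\Sigma_j(t-x,t)$ for $x>t$, where
\[
p_0(t)=p_0(0)+\sum_j\int_0^Lp_j(x,0)\big(1-\Sigma_j(-x,t)\big)\,dx-\sum_j\lambda_j\int_0^t\Sigma_j(s,t)p_0(s)\,ds .
\]
This Volterra equation has a unique solution, even for complex $\lambda$. We write $P_\lambda(t)$ and $p_0(t;\lambda)$ to show the parameter. For a fixed initial distribution, the Neumann series shows that
\begin{equation}\label{entire}
p_0(t;\cdot)\ \text{is entire},\qquad |p_0(t;\lambda)|\le e^{t\sum_j|\lambda_j|}.
\end{equation}
The same formulas give, for almost every $t$,
\begin{equation}\label{balance}
\frac{d|p_0|}{dt}\le-(\re\ell)|p_0|+\sum_j\int_0^L\mu_j|p_j|\,dx,\qquad
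\frac{d\|p_j\|_{L^1}}{dt}=|\lambda_jp_0|-\int_0^L\mu_j|p_j|\,dx .
\end{equation}
For positive failure rates the evolution is therefore a contraction of $X$. It conserves the total mass, so it maps distributions to distributions.

\subsection{Problem Statement}
Fix continuous rates $\mu_j^*\ge0$ on $[0,L)$ with $\int_0^L\mu_j^*\,dx=\infty$. Let $S_j(x)=\exp(-\int_0^x\mu_j^*)$, and let $m_j=\int_0^LS_j\,dx<L$ be the mean repair time. The steady state under $\mu^*$ is
\[
P^*_\lambda=A(\lambda)\,(1,\lambda_1S_1,\dots,\lambda_MS_M),\qquad A(\lambda)=\frac1{1+\sum_j\lambda_jm_j}.
\]
These are the natural targets, because the one rate $\mu^*$ maintains all of them once they are reached. Every $C^1$ target in \cite{AH1} is of this form.

Given $\Lambda\subset(0,\infty)^M$ and $\varepsilon\ge0$, let $T(\Lambda,\varepsilon)$ be the infimum of the times $T$ for which one admissible rate gives
\[
\|P_\lambda(T)-P^*_\lambda\|_X\le\varepsilon\quad\text{for all $\lambda\in\Lambda$ and all initial distributions.}
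\]
We ask for which sets exact control ($\varepsilon=0$) is possible, and how large $T(\Lambda,\varepsilon)$ is.

\section{Simultaneous Control Design}
Our first result characterizes the sets that regular rates can control exactly.

\begin{theorem}\label{thmA}
Let $M=1$ and $\Lambda\subset(0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\sum_{\lambda\in\Lambda}(1+\lambda)^{-1}<\infty$.
\item[(ii)] There are $T<\infty$ and a regular rate such that $P_\lambda(T)=P_\lambda^*$ for all $\lambda\in\Lambda$ and all initial distributions.
\item[(iii)] There are $T<\infty$, a regular rate and one initial distribution, independent of $\lambda$, such that $P_\lambda(T)=P_\lambda^*$ for all $\lambda\in\Lambda$.
\end{enumerate}
\end{theorem}

For the estimates of time we fix $I=[a,b]$ with $0<a<b<\infty$. In the next three statements and their proofs, positive constants $c,C$ depend only on $M$, $L$, $\mu^*$ and $I$ unless stated otherwise. The second result compares repair rates with polynomials, pointwise in $\lambda$ and in both directions.

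\begin{theorem}\label{thmB}
Let $M=1$.
\begin{enumerate}
\item[(a)] For every admissible rate, every initial distribution independent of $\lambda$ and every $T$, there is a nonzero real polynomial $Q$ of degree at most $C(T+1)$ such that
\[
|Q(\lambda)-A(\lambda)|\le|p_0(T;\lambda)-A(\lambda)|,\qquad\lambda\in I.
\]
\item[(b)] For every nonzero real polynomial $Q$ there are $T\le C(\deg Q+1)$ and a regular rate such that, for all initial distributions,
\[
\|P_\lambda(T)-P_\lambda^*\|_X\le|Q(\lambda)-A(\lambda)|,\qquad\lambda\in I.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $M=1$, $\Lambda\subset I$ and $\varepsilon\ge0$. Let $d$ be the least degree of a nonzero real polynomial $Q$ with $\sup_\Lambda|Q-A|\le\varepsilon$, and $d=\infty$ if there is none. Then
\[
c(1+d)\le1+T(\Lambda,\varepsilon)\le C(1+d).
\]
In particular, $cN\le1+T(\Lambda,0)\le CN$ if $\Lambda$ has $N\ge1$ points, however close they are. If $\Lambda$ is an interval of sufficiently small length $\delta>0$ and $0<\varepsilon<1$, then $1+T(\Lambda,\varepsilon)$ is comparable to $1+\log(1/\varepsilon)/\log(1/\delta)$.
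\end{corollary}

With several failure modes the time can be much smaller than the number of systems.

\begin{theorem}\label{thmC}
Let $M\ge1$ and $\Lambda=\Lambda_1\times\dots\times\Lambda_M$, where each $\Lambda_j\subset I$ has $n\ge2$ points. Then
\[
cn-C\le T(\Lambda,0)\le Cn\log n,
\]
and a regular rate achieves the upper bound. In particular, every finite subset of $(0,\infty)^M$ can be controlled exactly by a regular rate.
\end{theorem}

All three constructions use the following components.

\subsection{Initial and Terminal Phases}
A \emph{batch} consists of the unfinished repairs of one mode that began in a given time interval. To \emph{hold} a batch is to give it the rate zero. To \emph{release} it during $(t',t'')$ with density $r\ge0$, where $\int r\le1$, is to give it the rate $r(t)/(1-\int_{t'}^tr)$. A batch of mass $v$ then contributes the flux $vr(t)$ to the right side of \eqref{sys1}, whatever its age profile. In all our releases $r$ is bounded and $1-\int_{t'}^tr$ is at least a positive multiple of $t''-t$. A finite number of them is therefore compatible with \eqref{regular}. At ages where a construction leaves no mass we use $\mu^*$.

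Every control starts with the rate $\mu_j^*(x)+1/(L-t)$ for $0<t<L$. This ends all repairs and leaves the state $(1,0,\dots,0)$, for every $\lambda$ and every initial distribution. We then restart the clock, so \emph{only this initial state has to be treated in the constructions}. Every control ends with the rate of the next lemma, which reduces the problem to finitely many conditions for each $\lambda$.

\begin{lemma}\label{terminal}
Let $h>0$ and $q\in\mathbb N$ satisfy $(q+1)h<L$, and let $n_{j,i}\in(0,1]$ satisfy $h\sum_{i=1}^qn_{j,i}=m_j$. There is a regular rate on $[0,2L]$, independent of $\lambda$, that steers to $P_\lambda^*$ every $P\in X$ such that
\begin{equation}\label{masses}
p_0=A(\lambda),\qquad p_j=0\ \text{on }(qh,L),\qquad\int_{(i-1)h}^{ih}p_j\,dx=\lambda_jA(\lambda)hn_{j,i}\quad(1\le i\le q).
\end{equation}
\end{lemma}

\begin{pf}
For each mode we give a rate under which the constant inflow $\lambda_jA$ produces the constant outflow $\lambda_jA$ and the final density $\lambda_jAS_j$. By uniqueness the solution then has $p_0\equiv A$, and the lemma follows. We drop $j$ and divide masses by $\lambda_jA$.

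During $(0,m)$ hold the new failures. Release the $q$ initial batches one after another, oldest first, the $i$th one completely and uniformly over a time $hn_i$. The outflow is $1$. The $i$th batch is gone by time $(q-i+1)h$, so its age stays below $(q+1)h<L$. At time $m$ the density is $\mathbf 1_{(0,m)}$.

Now restart the clock and give the new failures the rate $\mu^*$. Their outflow at time $t<L$ is $1-S(t)$. Let $W(t)=\int_t^LS$, so that $W(0)=m$ and $0<W(t)<L-t$ for $t<L$. The sequence $t_0=0$, $t_{k+1}=L-W(t_k)$ increases to $L$. Consider the old repairs whose age at time $0$ lies in $(W(t_{k+1}),W(t_k))$. Hold them until $t_k$, and release them during $(t_k,t_{k+1})$ with density $S(t)/\int_{t_k}^{t_{k+1}}S$. Their outflow is $S(t)$, so the total outflow is again $1$.

During this release their age lies between $t_k$ and $W(t_k)+t_{k+1}=L$. Hence the rate is admissible, and only finitely many releases involve ages below a given $l<L$. From time $L$ on the density is $S$. The total time is $m+L<2L$.
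\end{pf}

\subsection{A Periodic Schedule for the Two-State System}\label{periodic}
Let $M=1$. Fix an \emph{even} $q$ so large that $h=m/q$ satisfies $m+2h<L$. We write $\hat g(z)=\int_0^\infty e^{-zu}g(u)\,du$.

Suppose that all ages are below $m$, and let $v_i$ be the mass with age in $((i-1)h,ih)$. During a period $0<t<h$, release the oldest batch with density $1/h+\omega(h-t)$ and hold all other repairs. The input $\omega\in L^\infty(0,h)$ must satisfy
\begin{equation}\label{input}
\int_0^h\omega=0,\qquad\|\omega\|_\infty\le\frac1{2h}.
\end{equation}
Put $\xi=e^{-\lambda h}$ and $\beta=(1-\xi)/(\lambda h)$. At the end of the period all ages are again below $m$, and
\[
p_0^+=\xi p_0+(\beta+\hat\omega(\lambda))v_q,\qquad v_1^+=(1-\xi)p_0+(1-\beta-\hat\omega(\lambda))v_q,\qquad v_{i+1}^+=v_i .
\]
Since $p_0=1-\sum v_i$, the deviations $w_i=v_i-\lambda hA$ obey
\begin{equation}\label{rec}
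w^+=F_\lambda w-\hat\omega(\lambda)(\lambda hA+w_q)\,\mathbf e_1,
\end{equation}
where $\mathbf e_1$ is the first basis vector and $F_\lambda$ is the companion matrix given by
\[
(F_\lambda w)_1=-(1-\xi)\sum_{i=1}^qw_i+(1-\beta)w_q,\qquad(F_\lambda w)_{i+1}=w_i .
\]
For $\omega=0$ and $\lambda>0$, the masses evolve by an irreducible aperiodic stochastic matrix, and $F_\lambda$ represents its restriction to vectors of sum zero. Thus $F_\lambda$ has spectral radius less than one.

Adding a constant on each age interval and adjusting $p_0$ turns the state into one that satisfies \eqref{masses} with $n_i=1$. The change has norm at most $2\sum|w_i|$. By contractivity, the terminal phase therefore ends at a state $P$ with
\begin{equation}\label{finalerror}
\|P-P_\lambda^*\|_X\le2\sum_i|w_i|.
\end{equation}

\section{Simultaneous Controllability}
In this section we prove Theorem \ref{thmA}. We first correct all large failure rates at once. The remaining ones, which are finite in number, are then corrected by inputs that have no effect on the former. The next lemma supplies both kinds of input. It belongs to the classical theory of M\"untz systems \cite{FR,LuK}, and we prove it in the form needed here.

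\begin{lemma}\label{muntz}
Let $\Lambda$ satisfy Theorem \ref{thmA}(i), let $\epsilon>0$, and let $R$ be bounded and holomorphic on $\re z>1$ and real on $(1,\infty)$. There is a finite set $\Lambda_0\subset\Lambda$, containing $\Lambda\cap(0,1]$, with the following properties.
\begin{enumerate}
\item[(a)] Some real $\varphi\in L^\infty(0,h)$ with $\|\varphi\|_\infty\le\epsilon$ satisfies $\hat\varphi(\lambda)=e^{-\lambda h}R(\lambda)$ on $\Lambda'=\Lambda\setminus\Lambda_0$.
\item[(b)] For each $\lambda\in\Lambda_0$, some real $\omega_\lambda\in L^\infty(0,h)$ with integral zero satisfies $\hat\omega_\lambda(\lambda)=1$ and $\hat\omega_\lambda=0$ on $\Lambda\setminus\{\lambda\}$.
\end{enumerate}
\end{lemma}

\begin{pf}
The function $\Theta(z)=(1-z)(1-e^{-4z})/(4z)$ is the Laplace transform of a finite real measure on $[0,4]$. It satisfies $\Theta(0)=1$ and
\[
|\Theta(iy)|^2=(1+y^2)\cos^2y\,\frac{\sin^2y}{y^2}\le1,\qquad y\in\mathbb R.
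\]
For $|y|\le1$ this follows from $|\tan y|\ge|y|$, and for $|y|\ge1$ from $|\sin y\cos y|\le1/2$. The function $\Theta$ has no zero in the disc $|z|\le1/2$ or on the rays $\arg z=\pm\pi/4$, and $|\Theta|\to1/4$ along these rays. Hence $|\Theta(z)|\ge e^{-C_0|z|}$ on the disc and the rays, with an absolute constant $C_0$.

Let $\Lambda'=\Lambda\cap[2r,\infty)$ and $\sigma=\sum_{\Lambda'}1/\lambda$. Take $r\ge2$ so large that $16\sigma\le h$ and $2C_0\sigma\le h$. Define the entire function
\[
H(z)=\frac{1-e^{-hz/4}}{z}\prod_{\lambda\in\Lambda'}\Theta(z/\lambda).
\]
Each partial product is the transform of a real function supported in $[0,h/2]$, whose $L^2$ norm is at most $\sqrt h/2$ by Plancherel's theorem. Taking a weak limit gives $H=\hat\kappa$, with $\kappa$ supported in $[0,h/2]$ and $\|\kappa\|_{L^1}\le h$. The zeros of $H$ in $[0,\infty)$ are exactly the points of $\Lambda'$.

For (b), use the linear independence of exponentials to choose a bounded real $g$ on $(0,h/2)$ with $\hat g(\lambda)=1/H(\lambda)$, and with $\hat g=0$ at $0$ and at the other points of $\Lambda_0$. Then take $\omega_\lambda=\kappa*g$.

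For (a), let $\Gamma$ be the positively oriented boundary of $\{|z|>r,\ |\arg z|<\pi/4\}$. On $\Gamma$ we have $|H(z)|\ge(1-e^{-h/4})|z|^{-1}e^{-h|z|/2}$ and $|e^{-hz}|\le e^{-h|z|/\sqrt2}$. For $z\in\Gamma$ and $0<u<h$ put
\[
k_z(u)=-\int_u^he^{-z(s-u)}\kappa(s)\,ds,\qquad
\varphi(u)=\re\frac1{2\pi i}\int_\Gamma\frac{e^{-hz}R(z)}{H(z)}\,k_z(u)\,dz .
\]
Since $|k_z|\le h$, the integrand is $O(|z|e^{-h|z|/5})$ uniformly in $r$. Thus $\|\varphi\|_\infty\le\epsilon$ for large $r$. Finally, $\hat k_z(\lambda)=(H(z)-H(\lambda))/(z-\lambda)$. For $\lambda\in\Lambda'$ we have $H(\lambda)=0$, and Cauchy's formula gives $\hat\varphi(\lambda)=e^{-h\lambda}R(\lambda)$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thmA}]
\emph{(i) implies (ii).} Apply Lemma \ref{muntz} with
\[
R(z)=\frac{A(z)-e^{-hz}}{1-e^{-hz}}+A(z)e^{-h/m},\qquad\epsilon=\frac{e^{-h/m}}{2m}.
\]
The function $g(u)=m^{-1}e^{-u/m}+\varphi(u)$ on $(0,h)$ is positive and has integral less than one. Starting from $(1,0)$, hold all failures during $(0,h)$. During $(h,2h)$, release this batch with density $g(2h-t)$ and hold the new failures. For $\lambda\in\Lambda'$ we obtain
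\[
\hat g(\lambda)=A(1-\xi e^{-h/m})+\xi R(\lambda)=\frac{A-\xi^2}{1-\xi},\qquad p_0(2h)=\xi^2+(1-\xi)\hat g(\lambda)=A .
\]
Next release all repairs present at time $2h$ with density $1/m$ during $(2h,2h+m)$, again holding the new failures. This is admissible because $m+2h<L$, and afterwards all ages are below $m$. For $\lambda\in\Lambda'$ the flux is $(1-A)/m=\lambda A$, so $p_0$ stays equal to $A$ and we arrive at $w=0$.

Now run the periodic schedule with $\omega=0$ until $w=w(\lambda)$ is small for each of the finitely many $\lambda\in\Lambda_0$. In each of the following $q$ periods use
\[
\omega=\sum_{\lambda\in\Lambda_0}\frac{(F_\lambda w(\lambda))_1}{\lambda hA(\lambda)+w_q(\lambda)}\;\omega_\lambda ,
\]
where $w(\lambda)$ is the current deviation, computed in advance from \eqref{rec}. For $\lambda\in\Lambda'$ the deviation stays zero. For $\lambda\in\Lambda_0$ each period maps $w$ to $(0,w_1,\dots,w_{q-1})$. Thus \eqref{input} holds in all $q$ periods if we have waited long enough, and at the end $w=0$ on $\Lambda$. Lemma \ref{terminal} completes the construction.

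Clearly (ii) implies (iii).

\emph{(iii) implies (i).} The entire function
\begin{equation}\label{G}
G(\lambda)=1-(1+\lambda m)\,p_0(T;\lambda)
\end{equation}
vanishes on $\Lambda$, and $G(-1/m)=1$. So every bounded subset of $\Lambda$ is finite.

Let $\re\lambda\ge0$ and $r=|\lambda|\ge1$, and take $E$ from \eqref{regular} with $l=L/2$. By \eqref{balance}, $\frac d{dt}\|P_\lambda\|_X\le r\|P_\lambda\|_X$. The times within distance $r^{-1/3}$ of $E$ therefore increase the norm by a factor at most $\exp(2|E|r^{2/3})$.

Split the other times into intervals of length at most $L/2$, whose number is bounded independently of $r$. On one of them write $\|p_1\|_{L^1}=Y+Z$, where $Y$ comes from the repairs begun in that interval. These have ages at most $L/2$, hence rates at most $Cr^{1/3}$. Applying the balance \eqref{balance} to the two parts gives
\[
(|p_0|+Z)'\le Cr^{1/3}Y,\qquad Y'\le r|p_0| .
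\]
Thus $V=|p_0|+Z+r^{-1/3}Y$ satisfies $V'\le(C+1)r^{2/3}V$. We have $V=\|P_\lambda\|_X$ at the start of the interval and $\|P_\lambda\|_X\le r^{1/3}V$ at its end.

Altogether $|G(\lambda)|\le\exp(C'(1+|\lambda|)^{2/3})$ for $\re\lambda\ge0$. For large $C''$, the function $G(\lambda)\exp(-C''(1+\lambda)^{2/3})$ is then bounded and holomorphic in the right half-plane, and it is not identically zero. Its zeros satisfy the Blaschke condition, so $\sum_\Lambda\lambda/(1+\lambda^2)<\infty$. Since $\Lambda\cap(0,1]$ is finite, (i) follows.
\end{pf}

\section{The Control Time}
In this section $M=1$ and $R_0=b+1/m$. We use the following correspondence. If $\Pi$ is a real polynomial of degree $d+1\ge1$ with $\Pi(-1/m)=1$, then $Q=(1-\Pi)/(1+\lambda m)$ is a polynomial of degree $d$, and
\begin{equation}\label{corr}
A-Q=A\,\Pi .
\end{equation}
Every nonzero real polynomial $Q$ arises in this way.

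\subsection{Lower Bound}
\begin{pf}[Proof of Theorem \ref{thmB}(a)]
Regard $G$ in \eqref{G} as a function of $\zeta=\lambda+1/m$. It equals $1$ at $\zeta=0$. By \eqref{entire}, $|G|\le e^K$ for $|\zeta|\le4R_0$, where $K=C(T+1)$. Let $\zeta_1,\dots,\zeta_n$ be its zeros in $|\zeta|\le2R_0$, with multiplicity. Jensen's formula gives $n\le K/\log2$.

The real polynomial $\Pi_0=\prod_i(1-\zeta/\zeta_i)$ has modulus at least one on $|\zeta|=4R_0$, so $|G/\Pi_0|\le e^K$ inside that circle. Hence $K-\log|G/\Pi_0|$ is nonnegative and harmonic in $|\zeta|<2R_0$, with value $K$ at the center. Harnack's inequality bounds it by $3K$ for $|\zeta|\le R_0$. In particular, $|\Pi_0|\le e^{2K}|G|$ on $I$.

On $I$ we also have $0\le1-\zeta/R_0\le bm/(1+bm)<1$. So for some positive integer $k\le C(T+1)$, the polynomial $\Pi=(1-\zeta/R_0)^k\Pi_0$ satisfies $|\Pi|\le|G|$ on $I$. Since $A-p_0(T;\cdot)=AG$, the claim follows from \eqref{corr}.
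\end{pf}

\subsection{Upper Bound}
We use the periodic schedule with inputs proportional to
\[
\omega_0=\mathbf 1_{(0,h/2)}-\mathbf 1_{(h/2,h)},\qquad\hat\omega_0(\lambda)=(1-e^{-\lambda h/2})^2/\lambda .
\]
Let $B_\lambda=-\hat\omega_0(\lambda)\lambda hA(\lambda)\mathbf e_1$. For $\lambda>0$ this is a cyclic vector of $F_\lambda$. The characteristic polynomial of $F_\lambda$ is
\[
\chi_\lambda(z)=(z-\xi)\Phi(z)+\beta,\qquad\Phi(z)=1+z+\dots+z^{q-1}.
\]
The parity of $q$ separates the spectra belonging to different failure rates.

\begin{lemma}\label{separation}
We have $\chi_\nu(F_\lambda)=(\lambda-\nu)U(\nu,\lambda)$, where the matrix $U$ is entire in $(\nu,\lambda)$ and invertible on $I\times I$.
\end{lemma}

\begin{pf}
Let $\xi',\beta'$ be the values of $\xi,\beta$ at $\nu$. By the Cayley--Hamilton theorem,
\[
\chi_\nu(F_\lambda)=(\xi-\xi')\Phi(F_\lambda)-(\beta-\beta'),
\]
so $U$ is entire. On $I\times I$ it is a nonzero multiple of $\Phi(F_\lambda)-s$. Here $s>0$ is the slope of the chord between $\xi$ and $\xi'$ of the function $\xi\mapsto\beta=\int_0^1\xi^t\,dt$, or of its tangent if $\nu=\lambda$. This function is strictly concave and equals $1$ at $\xi=1$, so $\beta+s(1-\xi)>1$.

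If $U$ were singular, some root $z$ of $\chi_\lambda$ would satisfy $\Phi(z)=s$. Then $z=\xi-\beta/s$ would be real, and
\[
1-z^q=(1-z)\Phi(z)=\beta+s(1-\xi)>1 .
\]
This is impossible because $q$ is even.
\end{pf}

Let $D=\{\lambda\in\mathbb C:\dist(\lambda,I)<\delta_0\}$ with $\delta_0<a$. By compactness we may fix $\delta_0$ so small that, for some $\rho<1$,
\begin{equation}\label{uniform}
\|F_\lambda^k\|\le C\rho^k,\qquad\|U(\nu,\lambda)^{-1}\|\le C\qquad(\lambda\in\overline D,\ \nu\in I,\ k\ge0).
\end{equation}
Let $\mathcal H$ be the real Banach space of bounded holomorphic maps $D\to\mathbb C^q$ that are real on $I$, with the supremum norm. If $y\in\mathcal H$ vanishes at $\nu\in I$, the maximum principle gives
\begin{equation}\label{division}
\|y/(\lambda-\nu)\|\le\|y\|/\delta_0 .
\end{equation}

\begin{prop}\label{nodes}
For every $K\ge1$ there is $C_K$ with the following property. For all $N\ge1$ and $\nu_1,\dots,\nu_N\in I$, with repetitions allowed, there are $T\le C_KN$ and a regular rate such that
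\[
\|P_\lambda(T)-P_\lambda^*\|_X\le K^{-N}\prod_{i=1}^N|\lambda-\nu_i|
\]
for all $\lambda\in I$ and all initial distributions.
\end{prop}

\begin{pf}
Put $\Omega(\lambda)=\prod_i(\lambda-\nu_i)$. For a polynomial $u$, let $|u|$ be the sum of the moduli of its coefficients.

\emph{Step 1: the linear problem.} As in input shaping \cite{SS}, we use products of annihilating polynomials. Given $y\in\mathcal H$, set $y_1=y$. For $i=1,\dots,N$, let $r_i$ be the real polynomial of degree less than $q$ with $r_i(F_{\nu_i})B_{\nu_i}=y_i(\nu_i)$, and set
\[
y_{i+1}(\lambda)=U(\nu_i,\lambda)^{-1}\,\frac{y_i(\lambda)-r_i(F_\lambda)B_\lambda}{\lambda-\nu_i}.
\]
Compactness of $I$, \eqref{uniform} and \eqref{division} give $|r_i|+\|y_{i+1}\|\le C\|y_i\|$. Also $y_i=r_i(F_\lambda)B_\lambda+\chi_{\nu_i}(F_\lambda)y_{i+1}$. Hence $\mathcal Ry=\sum_ir_i\prod_{k<i}\chi_{\nu_k}$ is a real polynomial of degree less than $qN$, depends linearly on $y$, and satisfies
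\begin{equation}\label{linear}
|\mathcal Ry|\le C^N\|y\|,\qquad y-(\mathcal Ry)(F_\lambda)B_\lambda\in\Omega\mathcal H .
\end{equation}

\emph{Step 2: the bilinear problem.} At the state $(1,0)$ all $w_i$ equal $-\lambda hA$. Run $k_0$ periods with $\omega=0$. The resulting deviation $w^0\in\mathcal H$ has norm at most $\epsilon:=C\rho^{k_0}$. Then use the inputs $u_k\omega_0$, $0\le k<qN$, and write $u(z)=\sum_ku_kz^{qN-1-k}$. By \eqref{rec}, the successive deviations $w^k$ satisfy
\[
w^{qN}=F_\lambda^{qN}w^0+u(F_\lambda)B_\lambda+\mathcal E(u),\qquad
\mathcal E(u)=-\hat\omega_0(\lambda)\sum_ku_k\,w^k_q\,F_\lambda^{qN-1-k}\mathbf e_1 .
\]
The same formula at earlier times gives $\max_k\|w^k\|\le C(\epsilon+|u|+|u|\max_k\|w^k\|)$. So there is $c\le1/(2h)$, independent of $N$, such that $|u|\le c$ implies
\[
\max_k\|w^k\|\le C(\epsilon+|u|),\qquad\|\mathcal E(u)\|\le C|u|(\epsilon+|u|).
\]
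For such $u$, the continuous map $\Psi(u)=-\mathcal R(F_\lambda^{qN}w^0+\mathcal E(u))$ satisfies
\[
|\Psi(u)|\le C_1^N\big(\epsilon+|u|(\epsilon+|u|)\big)
\]
for some $C_1\ge1$. If $6C_1^{2N}\epsilon\le\min(1,c)$, it maps the ball $|u|\le2C_1^N\epsilon$ into itself. By Brouwer's theorem it has a fixed point $u$ there, and the corresponding inputs satisfy \eqref{input}.

For this $u$ we have $w^{qN}\in\Omega\mathcal H$ by \eqref{linear}, and $\|w^{qN}\|\le C^N\epsilon$. Applying \eqref{division} $N$ times and then \eqref{finalerror}, we find that the final error is at most $C_2^N\epsilon\,|\Omega(\lambda)|$ on $I$. It remains to take for $k_0$ a sufficiently large multiple of $N$, the multiple depending on $K$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thmB}(b)]
Let $\Pi$ correspond to $Q$ by \eqref{corr}, and let $z_1,\dots,z_N$ be its roots, where $N=\deg Q+1$. Let $\nu_i$ be the point of $I$ nearest to $z_i$. For $\lambda\in I$ we have $|\lambda-z_i|\ge|\lambda-\nu_i|$, and so
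\[
|\Pi(\lambda)|=\prod_i\frac{|\lambda-z_i|}{|z_i+1/m|}\ge\prod_i\frac{|\lambda-z_i|}{|\lambda-z_i|+R_0}\ge\prod_i\frac{|\lambda-\nu_i|}{2R_0}.
\]
Apply Proposition \ref{nodes} with $K=2R_0(1+bm)$.
\end{pf}

\begin{pf}[Proof of Corollary \ref{cor}]
The first assertion is immediate from Theorem \ref{thmB}. By \eqref{corr}, exact agreement at $N$ points has least degree $N-1$. On an interval of length $\delta$, the least supremum of $|\Pi|$ over polynomials of degree at most $d+1$ with $\Pi(-1/m)=1$ is attained by a rescaled Chebyshev polynomial. It lies between $(c\delta)^{d+1}$ and $(C\delta)^{d+1}$, which gives the last assertion.
\end{pf}

\section{Several Failure Modes}
We now prove Theorem \ref{thmC}. Write $\Lambda_j=\{\nu_{j,1},\dots,\nu_{j,n}\}$, $N=n^M$ and $d=M(n-1)$.

\subsection{Lower Bound}
Suppose that an admissible rate is exact on $\Lambda$ at time $T$ for one fixed initial distribution. Then $G(\lambda)=1-(1+\sum_j\lambda_jm_j)p_0(T;\lambda)$ vanishes on $\Lambda$. It equals $1$ at the point whose coordinates are all $\lambda^0=-1/\sum_jm_j$. Let $R_0=\max(b,|\lambda^0|)$ and $\Omega_j(z)=\prod_i(z-\nu_{j,i})$.

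The tensor product interpolant of $G$ on $\Lambda$ is zero. Subtracting Hermite's integral formula for it from Cauchy's formula for $G$ gives
\[
1=\frac1{(2\pi i)^M}\int_{|z_1|=\dots=|z_M|=5R_0}G(z)\Big[1-\prod_j\Big(1-\frac{\Omega_j(\lambda^0)}{\Omega_j(z_j)}\Big)\Big]\prod_j\frac{dz_j}{z_j-\lambda^0}.
\]
Each ratio $\Omega_j(\lambda^0)/\Omega_j(z_j)$ has modulus at most $2^{-n}$. By \eqref{entire} we get $1\le C2^{-n}e^{5MR_0T}$, that is, $T\ge cn-C$.

\subsection{Upper Bound}
We first plan a small correction for each $\lambda$ separately. We then produce all these corrections with one rate. To do so we send oscillating signals through successive cycles of failure and repair. They leave the batch masses unchanged, and each cycle multiplies their amplitude by a known gain and by an affine function of $\lambda$ that we choose. In this way the system evaluates an interpolating polynomial at its own failure rates. The use of an auxiliary motion to gain control directions is in the spirit of the return method \cite{Coron}.

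\medskip\noindent\emph{Step 1: the base schedule.}
Fix $h<\min_jm_j$ and an integer $q$ with $\max_jm_j<qh<L-h$. Define $\theta_j\in(0,1)$ by $h(1+(q-1)\theta_j)=m_j$, and put $n_{j,1}=1$ and $n_{j,i}=\theta_j$ for $2\le i\le q$. With $J_k=(kh,(k+1)h)$, take the densities
\begin{equation}\label{base}
f_j(s,t)=\frac{1-\theta_j}h\,\mathbf 1_{J_{k+1}}(t)+\frac{\theta_j}h\,\mathbf 1_{J_{k+q}}(t),\qquad s\in J_k .
\end{equation}
We shall add terms that are supported in the sets $J_k\times J_{k+1}$ and have integral zero in $t$.

Let $y_k=\int_{J_k}p_0\,dt$ for $k\ge0$ and $y_k=0$ for $k<0$. With or without the added terms, the mass in mode $j$ with age in $((i-1)h,ih)$ at time $kh$ is $\lambda_jn_{j,i}y_{k-i}$, and $p_0(kh)$ is one minus the sum of these masses. The total repair flux is $\sum_j\lambda_j\int f_j(s,t)p_0(s)\,ds$. The part due to \eqref{base} is constant on $J_k$ and equals $h^{-1}\sum_j\lambda_j((1-\theta_j)y_{k-1}+\theta_jy_{k-q})$.

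If the flux on $J_k$ is this constant plus $z_k\omega_0(t-kh)$, with $\omega_0=\mathbf 1_{(0,h/2)}-\mathbf 1_{(h/2,h)}$, then integrating \eqref{sys1} gives
\begin{equation}\label{yrec}
y_k-hA=\sum_{i=1}^qc_i(\lambda)(y_{k-i}-hA)+\frac{(1-e^{-\ell h/2})^2}{\ell^2}\,z_k,
\end{equation}
where the $c_i$ are entire. For $z_k\equiv0$ and $\lambda\in I^M$, the masses evolve by an irreducible aperiodic stochastic matrix. Thus every solution of \eqref{yrec} with $z_k\equiv0$ tends to $hA$, and the companion matrix has spectral radius less than one.

Let $D$ be the complex $\delta_0$-neighborhood of $I$. Choose $\delta_0<\min(1,a)$ so small that the $k$th power of this matrix has norm at most $C\rho^k$ on $\overline D^M$ for some $\rho<1$, and that $|\arg z|\le\pi/8$ on $\overline D$.

Fix a large $k_0$. Define the \emph{planned} values $y_k(\lambda)$ by \eqref{yrec} with $z_k=0$ for $0\le k<k_0$, and by $y_k=hA$ for $k\ge k_0$. Then \eqref{yrec} determines planned values $z_k(\lambda)$, which vanish unless $k_0\le k<k_0+q$. All these functions are holomorphic near $\overline D^M$, and on that set
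\begin{equation}\label{plan}
|y_k-hA|\le C\rho^k,\qquad|z_k|\le C\rho^{k_0}.
\end{equation}
If one rate realizes the planned $y_k$ for all $\lambda\in\Lambda$, then \eqref{masses} holds at time $(k_0+q)h$, and Lemma \ref{terminal} finishes the proof.

\medskip\noindent\emph{Step 2: the signal.}
Let $\tau=h/(2qN)$. The Hobby--Rice theorem \cite{HR} states that for any $K$ real integrable functions on an interval there is a function with values $\pm1$, and at most $K$ sign changes, that is orthogonal to all of them. Choose such a $\phi$ on $(0,\tau)$, with at most $2N+2$ sign changes, orthogonal to $1$, $t$ and $e^{\pm\ell t}$ for every $\lambda\in\Lambda$. Extend it by zero, and for $\lambda\in\Lambda$ put
\[
\psi(t)=\int_0^t\phi(s)\,ds,\qquad r_\ell(t)=\int_0^te^{-\ell(t-s)}\phi(s)\,ds .
\]
Both functions vanish outside $(0,\tau)$. Moreover $\int r_\ell=0$, and $\psi$ is orthogonal to $1$ and $e^{-\ell t}$. The function $r_\ell$ is the response of $p_0$ to the flux $\phi$. Hence a flux proportional to a translate of $\phi$ inside $J_k$ changes neither $y_k$ nor the values of $p_0$ outside its support.

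From $r_\ell'+\ell r_\ell=\phi$ and $\psi'=\phi$ we get $\int\phi r_\ell=\ell\int r_\ell^2$ and $\ell\int\psi r_\ell=\int\psi(\phi-r_\ell')=\int\phi r_\ell$. With Plancherel's theorem this yields
\begin{equation}\label{gain}
\int\psi r_\ell=\gamma,\qquad\int\phi r_\ell=\ell\gamma,\qquad
\gamma=\frac1{2\pi}\int_{\mathbb R}\frac{|\hat\phi(i\sigma)|^2}{\ell^2+\sigma^2}\,d\sigma .
\end{equation}
The last formula defines a holomorphic function $\gamma$ near $\overline D^M$. Since $|\arg\ell|\le\pi/8$ on $\overline D^M$, we have $\re\gamma\ge c\|\phi\|^2_{H^{-1}(\mathbb R)}$ there. The function $\phi$ is constant on an interval of length $\tau_1=\tau/(2N+3)$. Testing against the tent function of slopes $\pm1$ on that interval gives $\|\phi\|_{H^{-1}}^2\ge c\tau_1^3$. Therefore
\begin{equation}\label{gainbound}
|\gamma|\ge cN^{-6}\quad\text{on }\overline D^M .
\end{equation}

\medskip\noindent\emph{Step 3: the rate.}
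For $\alpha\in\{0,\dots,n-1\}^M$, let $Q_\alpha(\lambda)=\prod_j\prod_{i\le\alpha_j}(\lambda_j-\nu_{j,i})$ be the Newton basis polynomial. Write it as a product of exactly $d$ affine factors by adding factors equal to $1$.

Divide $(0,h/2)$ into $qN$ \emph{slots} of length $\tau$, one for each pair $(k,\alpha)$ with $k_0\le k<k_0+q$. For a given pair, let $\phi_i$ and $\psi_i$ be the translates of $\phi$ and $\psi$ to its slot in $J_i$, and let $i_0=k-d-1$. We assume $k_0\ge d+2$. For each pair, add the following terms to \eqref{base}.
\begin{enumerate}
\item Add $\eta\,\mathbf 1_{J_{i_0-1}}(s)\,\phi_{i_0}(t)$ to $f_1$.
\item For $i=i_0,\dots,k-2$, let $a_0+\sum_ja_j\lambda_j$ be the next affine factor of $Q_\alpha$. Add $\eta\,(a_0\psi_i(s)+a_j\phi_i(s))\,\phi_{i+1}(t)$ to $f_j$, for each $j$.
\item Add $u_{k,\alpha}\,\phi_{k-1}(s)\,\omega_0(t-kh)$ to $f_1$, where $|u_{k,\alpha}|\le\eta$.
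\end{enumerate}
The slots are disjoint. So at any $(s,t)$, each $f_j$ receives at most one term of the first two kinds and at most one of the third. We may thus fix $\eta>0$, independent of $n$ and $\Lambda$, such that the total perturbation is at most half of \eqref{base} in modulus. The resulting densities define a regular rate.

Let $\lambda\in\Lambda$. We claim that on every $J_i$ the flux is the base constant, plus a multiple $\tilde z_i\omega_0(t-ih)$, plus a multiple of $\phi_i$ in each slot. This holds on $J_0$. Suppose that it holds on $J_i$, and consider a slot where the multiple is $g$. In that slot $p_0$ is a combination of $1$ and $e^{-\ell t}$ plus $g$ times the translate of $r_\ell$. By Step 2,
\[
\int\psi_ip_0=g\gamma,\qquad\int\phi_ip_0=g\ell\gamma .
\]
Consequently the terms of the second kind create the flux
\[
g\,\eta\ell\gamma\Big(a_0+\sum_ja_j\lambda_j\Big)\phi_{i+1}.
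\]
A term of the first kind creates $\eta\lambda_1y_{i_0-1}\phi_{i_0}$, and one of the third kind creates $g\,u_{k,\alpha}\lambda_1\ell\gamma\,\omega_0(t-kh)$. This proves the claim by induction. It also shows that the actual values $y_k$ satisfy \eqref{yrec} with $z_k$ replaced by
\begin{equation}\label{realized}
\tilde z_k=\lambda_1^2\,y_{k-d-2}\,(\eta\ell\gamma)^{d+1}\sum_\alpha u_{k,\alpha}Q_\alpha(\lambda),\qquad k_0\le k<k_0+q,
\end{equation}
and $\tilde z_k=0$ for all other $k$.

\medskip\noindent\emph{Step 4: the coefficients.}
By \eqref{plan}, the planned $y_{k-d-2}$ are bounded away from zero on $\overline D^M$ for $k\ge k_0$, once $k_0\ge d+C$. Using the planned values, set
\[
Z_k=\frac{z_k}{\lambda_1^2\,y_{k-d-2}\,(\eta\ell\gamma)^{d+1}},
\]
and choose the real numbers $u_{k,\alpha}$ so that $\sum_\alpha u_{k,\alpha}Q_\alpha=Z_k$ on $\Lambda$. They are the divided differences
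\[
u_{k,\alpha}=\frac1{(2\pi i)^M}\int_{(\partial D)^M}\frac{Z_k(\zeta)\,d\zeta}{\prod_j\prod_{r\le\alpha_j+1}(\zeta_j-\nu_{j,r})} .
\]
By \eqref{plan} and \eqref{gainbound}, $|u_{k,\alpha}|\le(CN^6)^{d+1}\rho^{k_0}$. This is at most $\eta$ for some admissible choice of $k_0\le Cn\log n$. By \eqref{yrec}, \eqref{realized} and induction on $k$, the actual and planned values of $y_k$ then agree for every $\lambda\in\Lambda$.

Including the initial and terminal phases, the control takes the time $(k_0+q)h+3L\le Cn\log n$. Every finite subset of $(0,\infty)^M$ lies in such a grid for some $I$ and $n$, so Theorem \ref{thmC} is proved. \hfill$\Box$

\section{Conclusion}
A reparable system can be steered exactly to a desired steady state by a nonnegative repair rate that uses neither its initial distribution nor the value of its failure rate within a given finite set. For the two-state system and regular rates, the sets for which this is possible are exactly those satisfying a M\"untz condition. On a compact interval of failure rates, the time needed is, up to constants, a degree of polynomial approximation.

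Three questions remain open. Our rates use common deadlines, and we do not know whether rates bounded on each $[0,l]\times[0,T]$ suffice when the initial distribution is known. We do not know whether the M\"untz condition remains necessary for admissible rates that are not regular. Finally, the logarithm in Theorem \ref{thmC} can be removed for $M=1$ by Corollary \ref{cor}, but we have not decided whether it is needed for $M\ge2$.

\end{document}
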